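# Agreement Among Fairness Measures on Randomly Drawn Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Kao, Chiang and Sabharwal derived from five axioms a family of fairness measures $f_\beta$ that contains Jain's index, entropy, and the fairness part of $\alpha$-fair utility. We ask how often these measures all rank two independent random allocations to $n$ users in the same way. If the resource is split uniformly at random, the whole family agrees with probability $\exp(-(\theta+o(1))\sqrt{\log n})$, where $\theta$ is a Gaussian persistence exponent. In the same model all $\alpha$-fair utilities agree with probability $(\log n)^{-3/8+o(1)}$, and this exponent comes entirely from $\alpha$ near $3/2$. Both results follow from one theorem, which covers every interval of $\beta$ and i.i.d. rates of finite variance with regular power or light tails. For i.i.d. rates with a positive Lipschitz density on $[x_{\min},x_{\max}]\subset(0,\infty)$, the whole family agrees with probability $n^{-7/8+o(1)}$, while every smaller interval of $\beta$ agrees with probability bounded away from zero.

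## I. Comparing Fairness Measures

Suppose one fairness measure prefers an allocation $\mathbf x$ to an allocation $\mathbf y$. *Would the others say the same?*

Lan, Kao, Chiang and Sabharwal [1] constructed the family

$$f_\beta(\mathbf x)=\operatorname{sign}(1-\beta)\Big[\sum_{i=1}^n \hat x_i^{\,1-\beta}\Big]^{1/\beta},\qquad \hat x_i=\frac{x_i}{\sum_j x_j}.$$

The range $\beta<1$ gives their generalized Jain's indices. For $\beta>0$, the measure ranks allocations of equal total as the $\alpha$-fair utility [2] with $\alpha=\beta$ does. The axioms do not select $\beta$, so a comparison is most convincing when it does not depend on $\beta$.

One sufficient condition is proved in [1]: the measures are Schur-concave, so they agree whenever $\hat{\mathbf x}$ arises from $\hat{\mathbf y}$ by Robin Hood operations. Otherwise they may disagree. Of the sample vectors $[60,20,10,5,5]$ and $[35,35,15,11,4]$ in [1], the first is fairer as $\beta\to\infty$ and the second as $\beta\to-\infty$. How common is agreement among many users? Does Schur-concavity explain most of it? Which values of $\beta$ cause the disagreement?

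We answer these questions on the logarithmic scale for two classes of i.i.d. rates. For rates with regular unbounded tails, each tail singles out one value of $\beta$, and the decay of the agreement probability is determined near those values. For rates with a positive Lipschitz density on a box, the two ends of the family also work against each other.

Section II describes the model and Section III states the main theorems. Sections IV and V apply them to $\alpha$-fairness and to Robin Hood operations. Section VI discusses earlier work and Section VII concludes. Proofs are in the Appendix, and Table I lists the main notation.

| Variable | Meaning |
|---|---|
| $X_i,\ Y_i$ | Log-rates: $x_i=e^{X_i}$, $y_i=e^{Y_i}$ |
| $\mu,\ e^{-V}$ | Law and density of a log-rate |
| $P_n(I)$ | Probability that every $\beta\in I$ prefers $\mathbf x$ |
| $a,\ \kappa$ | Index of a power tail, of a light tail |
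| $\theta$ | Persistence exponent defined in (1) |
| $L$ | $\log n$ |

*Table I. Main notation.*

## II. Model

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$. If the rates are exponential, $\hat{\mathbf x}$ and $\hat{\mathbf y}$ are independent uniform points of the simplex. We call this case the *uniform split*.

**Definition 1** (*Agreement.*) The value $\beta$ *prefers* $\mathbf x$ if $f_\beta(\mathbf x)>f_\beta(\mathbf y)$. At $\beta=0$ and $\beta=1$ we use the limiting criteria, which are entropy and $\sum_i\log\hat x_i$. For an interval $I\subseteq\mathbb R$ with nonempty interior, $P_n(I)$ is the probability that every $\beta\in I$ prefers $\mathbf x$.

By symmetry, the measures in $I$ agree with probability $2P_n(I)$.

**Definition 2** (*Regular tails.*) Let $\mu$ have a continuous positive density $e^{-V}$ on $\mathbb R$. Its right tail is

- a *power tail of index $a>0$* if $V(t)=at+a_0+O(e^{-ct})$ as $t\to\infty$, for some $a_0$ and some $c>0$;
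- a *light tail of index $\kappa\in(0,1]$* if, for large $t$, $V$ is $C^3$ with $V'>0$, and
$$VV''/(V')^2\to\kappa,\qquad V'''=O\big((V')^3/V^2\big).$$

The left tail is classified by applying the same conditions to $V(-t)$. The *critical value* of a power tail is $\beta=1-a/2$ on the right and $\beta=1+a/2$ on the left. The critical value of a light tail is $-\infty$ on the right and $+\infty$ on the left.

Two constants appear in the answer. Let $S$ and $G$ be the centered stationary Gaussian processes with covariances $\operatorname{sech}(r/2)$ and $e^{-r^2/2}$. As $T\to\infty$,

$$\mathbb P(S>0\text{ on }[0,T])=e^{-(3/16+o(1))T},\qquad \mathbb P(G>0\text{ on }[0,T])=e^{-(\theta+o(1))T}. \tag{1}$$

The value $3/16$ is from [3], [4]. The limit $\theta$ exists and lies in $(0,\infty)$ [5], [6].

## III. The Probability of Agreement

### A. Main Results

**Theorem 1** (*Unbounded rates.*) Suppose each tail of $\mu$ is a power tail or a light tail, and the rates have finite variance. Let $K$ be the sum of $\sqrt\kappa$ over the light tails whose critical value is an endpoint of $I$. Let $k$ count the finite critical values, twice if interior to $I$ and once if an endpoint of $I$.

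1. If $K>0$, then $P_n(I)=\exp\big(-(\theta K+o(1))\sqrt{\log n}\big)$.
2. If $K=0$ and $k>0$, then $P_n(I)=(\log n)^{-3k/16+o(1)}$.
3. If $K=k=0$, then $\liminf_n P_n(I)>0$.

Finite variance only requires that a right power tail have $a>2$.

**Theorem 2** (*Box constraints.*) Suppose the rates have a positive Lipschitz density on $[x_{\min},x_{\max}]\subset(0,\infty)$. Then

$$P_n(\mathbb R)=n^{-7/8+o(1)},$$

whereas $\liminf_n P_n(I)>0$ for every interval $I\ne\mathbb R$.

| Rates | Generalized Jain, $\beta<1$ | $\alpha$-fair, $\beta>0$ | All $\beta$ |
|---|---|---|---|
| Uniform split, gamma, Weibull | $e^{-\theta\sqrt L}$ | $L^{-3/8}$ | $e^{-\theta\sqrt L}$ |
| $\log(1+\mathrm{SNR})$, exponential SNR | $e^{-\theta\sqrt L}$ | $L^{-3/8}$ | $e^{-\theta\sqrt L}$ |
| Lognormal | $e^{-\theta\sqrt{L/2}}$ | $e^{-\theta\sqrt{L/2}}$ | $e^{-\theta\sqrt{2L}}$ |
| Log-logistic, shape $>2$ | $L^{-3/8}$ | $L^{-3/8}$ | $L^{-3/4}$ |
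| Uniform on a box | order 1 | order 1 | $n^{-7/8}$ |

*Table II. Special cases of $P_n(I)$, with $o(1)$ terms in the exponents omitted.*

### B. Engineering Implications

The following is an informal reading of the proofs.

A power tail matters where $x_i^{1-\beta}$ ceases to have finite variance. Near that value, users on many rate scales contribute comparable fluctuations. A small change of $\beta$ then hands the decision to a different group of users.

With a light tail, the deciding group moves outward gradually as $|\beta|$ grows. It passes through about $\sqrt{\log n}$ nearly independent groups before reaching the extreme user.

Under box constraints, both allocations have almost the same largest and smallest rates. Very negative $\beta$ therefore favors the larger total, and very positive $\beta$ favors the smaller total. Agreement requires a near tie in totals, which costs $n^{-1/2}$. Each end of the box then costs a further $n^{-3/16}$.

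## IV. Application 1: Choosing $\alpha$

**Corollary 1** (*Sensitivity at $\alpha=3/2$.*) For the uniform split, let $I\subseteq(0,\infty)$ be an interval with nonempty interior. The probability that $\hat{\mathbf x}$ has larger $\alpha$-fair utility than $\hat{\mathbf y}$ for every $\alpha\in I$ is

- $(\log n)^{-3/8+o(1)}$ if $3/2$ is interior to $I$;
- $(\log n)^{-3/16+o(1)}$ if $3/2$ is an endpoint of $I$;
- bounded away from zero otherwise.

For large enough $n$, agreement over all $\alpha\ge1.6$ is thus more likely than agreement over $1.49\le\alpha\le1.51$.

## V. Application 2: Beyond Robin Hood Operations

Write $\mathbf y\to\mathbf x$ if $\mathbf x$ is obtained from $\mathbf y$ by Robin Hood operations and relabeling. Turgut [7] and Klimesh [8] proved the following for positive probability vectors that are not permutations of each other: every real $\beta$ prefers $\mathbf x$ if and only if $\mathbf y\otimes\mathbf s\to\mathbf x\otimes\mathbf s$ for some finite probability vector $\mathbf s$. This relation is called *catalytic majorization*. In a network, $\mathbf s$ describes a common way for every user to divide its rate among subflows.

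**Corollary 2** (*Schur-concavity explains little of the agreement.*) For the uniform split, the probability that $\hat{\mathbf y}\otimes\mathbf s\to\hat{\mathbf x}\otimes\mathbf s$ for some $\mathbf s$ is $\exp(-(\theta+o(1))\sqrt{\log n})$. Given that every $\beta$ prefers $\mathbf x$, the probability that $\hat{\mathbf y}\to\hat{\mathbf x}$ is at most $n^{-1/16+o(1)}$.

## VI. Related Theories of Random Comparisons

The closest work concerns majorization. For the uniform split, Cunden, Facchi, Florio and Gramegna [9] proved that $\mathbb P(\hat{\mathbf y}\to\hat{\mathbf x})\to0$, through a connection with persistence of integrated random walks. Jain, Kwan and Michelen [10, Theorem 1.2] improved this to

$$\mathbb P(\hat{\mathbf y}\to\hat{\mathbf x})=O\big((n/\log n)^{-1/16}\big). \tag{2}$$

These results give no upper bound on the larger event studied here. For random matrix spectra, [10] also uses the near independence of power sums with widely separated exponents, without obtaining a rate. Our upper bounds make that idea quantitative for i.i.d. rates. Limit laws for a single power sum with growing exponent appear in [11].

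Our method is modeled on the study of random polynomials without real zeros. Dembo, Poonen, Shao and Zeitouni [12] reduced that problem to $S$ by treating the two sides of a critical point and the extreme coefficients separately. The process $G$ plays the same role for Weyl polynomials [13]. The shift in Lemma 2 is a standard device [14], and Lemma 3 is a form of an inequality of Lupaş [15].

## VII. Concluding Remarks

For the rate laws considered, the tails determine how quickly agreement among fairness measures is lost. The results are asymptotic on the logarithmic scale. They do not provide numerical estimates for a network of moderate size, and we know no closed form for $\theta$. Rates of infinite variance, laws with only one bounded tail, and rates coupled through several bottlenecks are not covered.

## Appendix

Throughout, $n$ is large and $\delta>0$ is small and fixed. Positive constants $c,C$ may change from line to line and may depend on $\mu$ and $I$. Dependence on $\delta$ is shown by a subscript.

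### A. Gaussian Estimates

Let $W$ be an isonormal process: a centered Gaussian family with $\mathbb E\,W(f)W(g)=\langle f,g\rangle$. We use Slepian's inequality [5] in the following form. If a continuous centered Gaussian process has nonnegative covariances, its probability of staying above given levels on several sets is at least the product of the separate probabilities.

**Lemma 1.** Let $p\mapsto g_p$ be a $C^1$ curve of length $\ell$ in the Hilbert space.

(a) If $\langle g_p,g_{p'}\rangle\ge0$ and $\|g_p\|\ge c_0>0$ throughout, then $\mathbb P(\inf_p W(g_p)\ge1)\ge e^{-C(1+\ell)}$, with $C$ depending only on $c_0$.

(b) If $\|g_p\|\le\eta$ throughout, then $\mathbb P(\sup_p|W(g_p)|>\varepsilon)\le C(1+\ell/\eta)e^{-c\varepsilon^2/\eta^2}$.

*Proof.* On an arc of length $\lambda$, the oscillation is at most $\int|W(g_p')|\,dp$. This variable has mean at most $\lambda$ and sub-Gaussian norm at most $C\lambda$.

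For (a), let $2\lambda$ be the probability that a standard normal exceeds $2/c_0$. On each arc the process starts above $2$ with probability at least $2\lambda$, and oscillates by more than $1$ with probability at most $\lambda$. Multiply over the arcs by Slepian's inequality. For (b), take $\lambda=\eta$ and use a union bound. ∎

**Lemma 2.** Let $(Z,\gamma)$ be $(S,3/16)$ or $(G,\theta)$, and put $Q(T,y)=\mathbb P(Z>y\text{ on }[0,T])$. There is $\varepsilon=\varepsilon_\delta\in(0,1)$ such that, for all $T\ge0$,

$$c_\delta e^{-(\gamma+\delta)T}\le Q(T,2\varepsilon)\le Q(T,-2\varepsilon)\le C_\delta e^{-(\gamma-\delta)T}.$$

*Proof.* With white noise on $\mathbb R$,

$$S(\log s)=W\big(\sqrt{2s}\,e^{-st}\mathbf 1_{t>0}\big),\qquad G(r)=W\big((2/\pi)^{1/4}e^{-(t-r)^2}\big). \tag{3}$$

Take $g=Ct^{-1/2}\mathbf 1_{[e^{-T},2]}$ for $S$ and $g=C\mathbf 1_{[-1,T+1]}$ for $G$. Then $\|g\|^2\le C(1+T)$, and shifting the noise by $g$ raises $Z$ by at least $1$ on $[0,T]$. The Cameron–Martin formula and Hölder's inequality give, for $0<\eta<1$,

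$$Q(T,y-\eta)\le Q(T,y)^{1-\eta}e^{C\eta(1+T)}.$$

Apply this with $y=0$ and $y=\eta$, take $\eta=2\varepsilon$ small, and use (1). ∎

From now on $\varepsilon$ is this number.

### B. Coupling the Allocations to a Gaussian Process

Put $p=1-\beta$, $e^\tau=\sum_i e^{Y_i}/\sum_i e^{X_i}$, and

$$\Delta(p)=\sum_i e^{pY_i}-\sum_i e^{p(X_i+\tau)}.$$

This entire function vanishes at $0$ and $1$. The value $\beta$ prefers $\mathbf x$ exactly when

$$\Delta(p)/(p(p-1))>0, \tag{4}$$

where the quotient is extended by continuity.

Let $\mu_n$ be $\mu$ conditioned on an interval $[u,v]$, to be specified, whose mass tends to one. Work in $L^2(\mu_n)$, and set

$$e_p(t)=e^{pt},\quad m(p)=\langle e_p,1\rangle,\quad \sigma(p)=\|e_p\|,\quad h_p=e_p/\sigma(p),\quad b(p)=\max(e^{pu},e^{pv}).$$

The speed of the curve $h_p$ is the standard deviation of $t$ under $h_p^2\mu_n$.

Let $\Pi$ be the orthogonal projection onto $\{e_0,e_1\}^\perp$, and put $\xi=W(e_1-m(1))$. Then $\xi$ is independent of $W\circ\Pi$, and its variance tends to a positive constant. For real $p$,

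$$W(e_p-m(p))=W(\Pi e_p)+O\big(|\xi|(m(p)+m(p+1))\big). \tag{5}$$

We also use

$$\rho(p)=(1+|p|)\,\frac{m(p)+m(p+1)}{\sigma(p)},$$

which satisfies $\|h_p-\Pi h_p\|\le C\rho(p)$.

**Lemma 3.** The vectors $\Pi e_p/(p(p-1))$, $p\in\mathbb R$, have nonnegative inner products.

*Proof.* They are the projections of $(x^p-1-p(x-1))/(p(p-1))$, which is strictly convex in $x=e^t$. Let $f,g$ be two such functions. Since $\Pi g$ is convex in $x$ and has mean zero, $\{\Pi g\le0\}$ is a nondegenerate interval. Let $l$ be the affine function of $x$ that agrees with $f$ at its endpoints. Then $(f-l)\Pi g\ge0$ pointwise, and $\langle\Pi f,\Pi g\rangle=\langle f-l,\Pi g\rangle$. ∎

Let $X',Y'$ be independent samples of size $n$ from $\mu_n$. Define

$$N(t)=\#\{Y_i'>t\}-\#\{X_i'>t\},\qquad F(t)=\min\{\mu_n[u,t],\mu_n[t,v]\},$$

$$D(p)=\sum_i e^{pY_i'}-\sum_i e^{pX_i'}=\int_u^v pe^{pt}N(t)\,dt.$$

**Lemma 4.** The samples can be coupled with $W$ so that, for each $2\le z\le L$, the following hold outside an event of probability $Ce^{-z}$. For all complex $p$,

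$$D(p)=\sqrt{2n}\,W(e_p-m(p))+E(p),\qquad |E(p)|\le C\int_u^v|pe^{pt}|\big(z+\log(2+nF(t))\big)dt. \tag{6}$$

For all real $p$ and all $t\in[u,v]$,

$$\sum_i e^{pX_i'}\le2n\,m(p)+Cz\,b(p),\qquad |N(t)|\le CL\sqrt{1+nF(t)}. \tag{7}$$

Moreover $\sum_i e^{X_i'}\ge cn$.

*Proof.* Mason and van Zwet [16] couple $n$ uniform variables $U_i$ with a Brownian bridge $B$ so that, for $1\le d\le n$ and $y>0$,

$$\mathbb P\Big(\sup_{s\le d/n}\big|\#\{U_i\le s\}-ns-\sqrt nB(s)\big|>C\log d+y\Big)\le Ce^{-cy}.$$

The same bound holds on $s\ge1-d/n$. Apply this to each sample and sum over dyadic $d$, with $y=C(z+\log d)$. The difference of the two bridges is $\sqrt2$ times a bridge, which we represent through $W$. Integration against $pe^{pt}$ gives (6).

Chernoff's bound gives $\mathbb P(\mathrm{Bin}(n,i/n)\ge2i+z)\le e^{-(3-e)i-z}$. Summing over $i$, we may assume that every half-line contains at most twice its expected number of $X_i'$, plus $Cz$. Integration gives the first part of (7). The half-line below the first quartile gives the last assertion. The second part of (7) follows from Bernstein's inequality at the quantiles $i/n$, with failure probability $O(1/n)$. ∎

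In particular, $|E(p)|\le CL\,b(p)$ for real $p$.

### C. Estimates for Unbounded Tails

Assume the hypotheses of Theorem 1. Choose $u,v$ so that $\mu(-\infty,u)=\mu(v,\infty)=1/n$.

Fix a compact interval $M=[p_-,p_+]$ containing $[0,1]$ in its interior, such that $e_p\in L^2(\mu)$ for all $p$ in a neighborhood of $M$. On a light side where $1-I$ is bounded, let $M$ extend past $1-I$. A right power tail has $e^{av}\asymp n$, a right light tail has $v=o(L)$, and likewise on the left. Hence $v-u=O(L)$, and $b(p)\le n^{1/2-c}$ on $M$.

We state the next two lemmas for the right tail. The same proofs apply on the left.

**Lemma 5** (*Power tail.*) Put $p^*=2a$ and $s=|p-a/2|$. Call the two intervals on which $L^{\delta-1}\le s\le L^{-\delta}$ the *cores*.

(a) On $[p_+,p^*]$, we have $\rho\le C$, the bound in (6) is at most $Cz\,b(p)$, and $h_p$ has speed at most $C\min(L,1/s)$.

(b) On the cores, $\rho\le C\sqrt s$ and $b(p)\le C\sqrt{sn}\,\sigma(p)$.

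(c) On each core, $W(\Pi h_p)$ is within $L^{-\delta/3}$ of $S(\log s)$ in $L^2(\mathbb P)$. Different cores, including those of the other tail, use independent copies of $S$.

*Proof.* Cauchy–Schwarz bounds $\rho$. The estimate $nF(t)\le Ce^{a(v-t)}$ bounds (6). On $[0,v]$, the function $e^{2pt-V(t)}$ is comparable to $e^{(2p-a)t}$. On $t<0$ it has bounded mass and second moment. Taking second moments about $0$ if $p<a/2$, and about $v$ if $p>a/2$, gives the speed $C/s$. The bound $CL$ follows from $v-u=O(L)$.

On the cores,

$$e^{pt-V(t)/2}\mathbf 1_{[u,v]}=e^{-a_0/2}e^{(p-a/2)t}\mathbf 1_{[0,v]}+O_{L^2(dt)}(1).$$

Thus $\sigma(p)\asymp s^{-1/2}\max(1,e^{(p-a/2)v})$. Both $m(p)$ and $m(p+1)$ are bounded there, using $a>2$ on the right. This proves (b).

Multiplication by the square root of the density identifies $W$ with white noise in $t$. Up to an error $O(\sqrt s+e^{-sv/2})$, the vector $\Pi h_p$ becomes $\sqrt{2s}\,e^{-st}$ on $[0,v/2]$ for one core, and $\sqrt{2s}\,e^{-s(v-t)}$ on $[v/2,v]$ for the other. These intervals are disjoint. Extending the noise on each independently and using (3) proves (c). ∎

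**Lemma 6** (*Light tail.*) Put $q=V'(v)$ and $p^*=q/2$. Then $q=L^{\kappa+o(1)}$. There is a subinterval of $[p_+,p^*]$, the *core*, whose left end tends to infinity and for which the following hold.

(a) On $[p_+,p^*]$, we have $\rho\le C$ and the curve $h_p$ has length $O(\sqrt L)$. At most $C(1+\delta\sqrt L)$ of this length is outside the core.

(b) On the core, $\rho\le n^{-c_\delta}$, and $W(\Pi h_p)$ is within $C_\delta L^{-1/2}$ of $G(R(p))$ in $L^2(\mathbb P)$. Here $R$ increases through an interval of length $(1-2\delta+o(1))\sqrt{\kappa L}$. The two tails use independent copies of $G$.

(c) On the core and on $[0,q/4]$, we have $b(p)\le n^{1/2-c_\delta}\sigma(p)$.

(d) For $t\le v$, we have $n\mu(t,\infty)\le L^2e^{q(v-t)}$.

(e) The hazard rate of $\mu$ lies in $[q,2q]$ at all $t\ge v$ with $n\mu(t,\infty)\ge e^{-L^{2/3}}$.

*Proof.* Since $d\log V'/d\log V\to\kappa$, the derivative $V'$ is a regularly varying function of $V$ of index $\kappa$. Fix $t_0>0$ beyond which $V,V'\ge1$ and $V''>0$. There $\mu(t,\infty)\le e^{-V}/V'$, and the two sides are asymptotically equal because $V''/(V')^2\to0$. Hence $ne^{-V(v)}\sim q$ and $V(v)\sim L$. This gives the size of $q$ and (e). The tangent bound $V(t)\ge V(v)-q(v-t)$ gives (d) on $[t_0,v]$, with $Cq$ in place of $L^2$. The bound at $t_0$ then gives (d) for $t<t_0$.

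Define

$$r(t)=\tfrac12\int_{t_0}^t\sqrt{V''}\sim\sqrt{\kappa V(t)}.$$

The hypothesis on $V'''$ gives $d\log V''/dr=O(1/r)$. For large $p\le p^*$, let $t_p\le v$ solve $V'(t_p)=2p$. Put $R=r(t_p)$ and $y=r(t)-R$. The core is defined by $\delta r(v)\le R\le(1-\delta)r(v)$.

On the window $|y|\le R/2$, we have $V''(t)=V''(t_p)e^{O(|y|/R)}$. Taylor's formula yields

$$pt-\tfrac12V(t)=pt_p-\tfrac12V(t_p)-y^2e^{O(|y|/R)}. \tag{8}$$

The left side is concave on $[t_0,\infty)$ and has fallen by at least $cR^2$ at the ends of the window. Below $t_0$, the factor $e^{pt}$ decays exponentially. The quantities $p$, $t_p$ and $V''(t_p)^{\pm1}$ are bounded by powers of $R$, and truncation at $v$ leaves the left half of the window intact. So the complement of the window contributes $O(e^{-cR^2})$ to the mass of $h_p^2\mu_n$ and to its second moment about $t_p$.

The speed of $h_p$ is therefore at most $C/\sqrt{V''(t_p)}$. Since $dp=\sqrt{V''(t_p)}\,dR$, the length element is at most $C\,dR$.

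On the window, $V\ge cR^2$ and $t=o(V)$. The restrictions of $e_0$ and $e_1$ to it thus have norm $O(e^{-cR^2})$. Cauchy–Schwarz, on and off the window, gives $\rho(p)\le Ce^{-cR^2}$. For bounded $p$, both $\rho$ and the speed are bounded. This proves (a) and the first part of (b).

Now express $W$ as white noise in the coordinate $r$. The Jacobian varies by $e^{O(|y|/R)}$ on the window. By (8), on the core $h_p$ is within $C_\delta/R$ of $(2/\pi)^{1/4}e^{-y^2}$. The two tails use disjoint half-lines, and we extend the noise on each independently. With (3), this proves (b).

For (c), regular variation shows that all relevant $p$ satisfy $2p\le(1-\lambda)q$ for some $\lambda=\lambda_\delta>0$. It also gives $V'\ge(1-\lambda/2)q$ on $[v-c_\delta L/q,v]$. Therefore

$$\frac{n\sigma(p)^2}{b(p)^2}\ge cq\int_0^{c_\delta L/q}e^{\lambda qw/2}\,dw,$$

which is at least a positive power of $n$. ∎

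### D. Proof of Theorem 1

In case 1 we use the light cores contained in $1-I$. In case 2 we use the $k$ power cores contained in $1-I$. By Lemma 1(b), $W(\Pi h_p)$ is uniformly within $\varepsilon$ of the corresponding stationary processes on these cores. The failure probability is at most $e^{-L^{2/3}}$ in case 1 and $1/L$ in case 2.

**Step 1: expansion.** Suppose $X,Y$ arise from $X',Y'$ by replacing at most $z$ entries with *outliers*, meaning points outside $[u,v]$. Let $\omega\ge1$ be the smallest number such that the tail mass beyond every outlier is at least $1/(n\omega)$. Assume that $\log\omega\le L^{2/3}$, that $|\xi|\le z$, and that the conclusions of Lemma 4 hold.

An outlier lies beyond its cutoff by at most

$$(\log\omega+C)/a\quad\text{(power tail)},\qquad(\log\omega)/q\quad\text{(light tail)}. \tag{9}$$

Equation (6) at $p=1$ therefore gives $|\tau|\le C(|\xi|+n^{-c})/\sqrt n$. For real $|p|\le n^{1/4}$, (7) gives

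$$|e^{p\tau}-1|\sum_i e^{pX_i'}\le C|p\tau|\big(n\,m(p)+z\,b(p)\big). \tag{10}$$

Let $\Omega(p)$ be the contribution of the outliers to $\Delta(p)$. Combining (5), (6) and (10),

$$\Delta(p)=\sqrt{2n}\,\sigma(p)\Big[W(\Pi h_p)+O\big(\rho(p)(|\xi|+n^{-c})\big)\Big]+E(p)+O(z\,b(p))+\Omega(p). \tag{11}$$

On the complex rectangle $M+i[-1,1]$, the same estimates and $b\le n^{1/2-c}$ give

$$\Delta(p)/\sqrt{2n}-W(\Pi e_p)=O(|\xi|+n^{-c}).$$

The left side is analytic and vanishes at $0$ and $1$. By the maximum principle,

$$\frac{\Delta(p)}{\sqrt{2n}\,p(p-1)}=\frac{W(\Pi e_p)}{p(p-1)}+O(|\xi|+n^{-c}),\qquad p\in M. \tag{12}$$

**Step 2: upper bounds.** Replace each entry of $X',Y'$, independently with probability $2/n$, by a draw from $\mu$ conditioned outside $[u,v]$. This produces samples from $\mu$. The outliers are independent of the coupling, and $\mathbb P(\omega>y)\le4/y$. Outside probability $Ce^{-z}$, there are at most $z$ outliers, $\omega\le e^z$, and $|\xi|\le z$.

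In case 1, take $z=L^{2/3}$. By (9), $|\Omega(p)|\le Cz\sqrt\omega\,b(p)$ on the cores. Lemma 6(b,c) shows that every error in (11) is $o(\sqrt n\,\sigma(p))$. Outside the exceptional events, agreement forces each copy of $G$ to exceed $-2\varepsilon$ on its core. By Lemma 2,

$$P_n(I)\le C_\delta\exp\big(-(\theta-\delta)(1-2\delta+o(1))K\sqrt L\big)+Ce^{-L^{2/3}}.$$

In case 2, take $z=\log L$. Since $\omega\le L$, (9) again gives $|\Omega(p)|\le Cz\sqrt\omega\,b(p)$ on the cores. By Lemma 5, the errors relative to $\sqrt n\,\sigma(p)$ are $O(z\sqrt{\omega s})$. They tend to zero where $s\le L^{-\delta}/\omega$. Conditional on the outliers, we thus lose at most $\log\omega$ from the duration $(1-2\delta)\log L$ of each core. Lemma 2 gives

$$P_n(I)\le C_\delta L^{-k(3/16-\delta)(1-2\delta)}\,\mathbb E\,\omega^{3k/16}+C/L.$$

The expectation is bounded because $k\le4$. Letting $n\to\infty$ and then $\delta\to0$ proves both upper bounds.

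**Step 3: a Gaussian event.** The *outer range* is the part of $1-I$ in $[p_+,p^*]$ or in the corresponding interval on the left. Let $\mathcal A$ be the event

$$\frac{W(\Pi e_p)}{p(p-1)}\ge\varepsilon\ \text{ on }M,\qquad W(\Pi h_p)\ge\varepsilon\ \text{ on the outer range}. \tag{13}$$

The vectors in (13) have norms bounded below. On $M$, the curve converges in $C^1$ to the projection of a strictly convex function of $x$, which is nonzero. In the outer range, any sequence $p_n$ has a subsequence of one of two kinds. Either $h_{p_n}$ converges in $L^2(\mu)$ to a normalized $e_p$ with $p\notin\{0,1\}$, or its mass escapes into a tail and it converges weakly to zero. In neither case does $\|\Pi h_{p_n}\|$ tend to zero.

By Lemma 3 and Slepian's inequality, we may treat the pieces of (13) separately. Apply Lemma 2 on the cores in use and Lemma 1(a) elsewhere. The remaining length is $O(\delta\sqrt L+\log L)$ in case 1, $O(1+\delta\log L)$ in case 2, and $O(1)$ in case 3. In these three cases respectively,

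$$\mathbb P(\mathcal A)\ \ge\ e^{-(\theta K+C\delta)\sqrt L},\qquad L^{-3k/16-C\delta},\qquad c. \tag{14}$$

**Step 4: lower bounds.** Take $z=L$ in case 1, $z=\log L$ in case 2, and a large constant $z$ in case 3. Let $A$ be a large constant.

Condition on there being exactly two outliers, both in $Y$ and one on each side, with tail masses between $z^{-A}/(2n)$ and $z^{-A}/n$. This event has probability at least $cz^{-2A}$. The conditioned samples are obtained by replacing two entries of $Y'$. We claim that $\mathcal A$, $|\xi|\le1/z$ and the conclusions of Lemma 4 imply (4) throughout $1-I$.

On $M$, this follows from (12). We treat $p\ge p_+$, the other side being the same. Let $Y^+$ be the upper outlier, so that $\Omega(p)\ge e^{pY^+}$. On the outer range, the bracket in (11) is at least $\varepsilon/2$.

*Power tail.* For large $A$, we have $e^{pY^+}\ge z^2b(p)$ for all $p\ge p_+$. This exceeds the errors $O(z\,b(p))$ in (11), which settles $p\le2a$. At $p=2a$, (7) gives

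$$\sum_i e^{2a(X_i+\tau)}\le Cz\,b(2a)<e^{2aY^+}.$$

Once a single term exceeds the whole opposing sum, it does so for every larger $p$.

*Light tail.* This side matters only in case 1, so $z=L$. For $p\le q/4$, Lemma 6(c) makes the errors in (11) negligible. For $p\ge q/4$, Lemma 6(e) gives

$$Y^+-v\ge\frac{A\log L}{2q},\qquad e^{pY^+}\ge L^{A/8}b(p).$$

This exceeds the errors $O(L\,b(p))$ in (11) up to $p=q/2$.

For $q/2\le p\le L^3$, (7) and Lemma 6(d) give

$$|D(p)|\le CL^2\int_u^v pe^{pt+q(v-t)/2}\,dt\le L^Cb(p).$$

Integrating Lemma 6(d) also gives $\sqrt n\,m(p)\le\sqrt n\,\sigma(p)\le L^Cb(p)$, so (10) is at most $L^Cb(p)$. These constants do not depend on $A$, and the outlier again dominates. Finally, for $p\ge L^3$ we have $e^{pY^+}>ne^{p(v+\tau)}$. The claim follows.

Since $\xi$ is independent of $\mathcal A$,

$$P_n(I)\ge cz^{-2A}\big(cz^{-1}\mathbb P(\mathcal A)-Ce^{-z}\big).$$

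With (14), this proves case 3. Letting $\delta\to0$ proves the lower bounds in cases 1 and 2. ∎

### E. Proof of Theorem 2

Now $\mu$ has a positive Lipschitz density on a compact interval $[t_-,t_+]$. Take $M=[-1,2]$. For $|p|\ge1$,

$$m(p)\asymp b(p)/|p|,\qquad\sigma(p)\asymp b(p)/\sqrt{|p|},$$

and $h_p$ has speed $O(1/|p|)$. For large positive $p$, the vector $\Pi h_p$, viewed in $L^2(dt)$, is within $O(p^{-1/2})$ of $\sqrt{2p}\,e^{-p(v-t)}$ restricted to the upper half of $[u,v]$. The same holds at $u$ for negative $p$.

Take $n^\delta\le\pm p\le n^{1-\delta}$ as the two cores. By (3) and Lemma 1(b), outside probability $1/n$, the process $W(\Pi h_p)$ on these cores is uniformly within $\varepsilon$ of two independent copies of $S$. Each has duration $(1-2\delta)L$.

Use Lemma 4 with $z=L$. If $|\tau|\le CL/n$, $|p|\ge1$ and $|p\tau|\le1$, then (5)–(7) give

$$\sum_i e^{pY_i'}-\sum_i e^{p(X_i'+\tau)}=\sqrt{2n}\,W(\Pi e_p)+O\Big(\Big(L+\frac{\sqrt n\,|\xi|}{|p|}\Big)b(p)\Big). \tag{15}$$

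**Upper bound.** Take $[u,v]=[t_-,t_+]$. Letting $p\to\pm\infty$, agreement implies

$$\max_i X_i+\tau\le v,\qquad\min_i X_i+\tau\ge u.$$

Outside probability $C/n$, the $X_i$ come within $CL/n$ of both endpoints. Hence $|\tau|\le CL/n$, and (6) at $p=1$ gives $|\xi|\le CL/\sqrt n$. By (15), agreement also forces $W(\Pi h_p)>-\varepsilon$ on both cores. These two Gaussian events are independent, so

$$P_n(\mathbb R)\le C_\delta Ln^{-1/2}\,n^{-2(3/16-\delta)(1-2\delta)}+C/n.$$

**Lower bound.** Put $j=\lceil L^3\rceil$, $d=j^2$ and $g=1/(nd^3)$. Choose $u,v$ so that each end interval, $[t_-,u]$ and $[v,t_+]$, has mass $d/n$. Condition on each end interval containing exactly $d$ entries of $X$ and $d+j$ entries of $Y$. By Stirling's formula, this has probability at least $L^{-C}$.

The interval $[u,v]$ now contains $n'=n-2d-2j$ entries of $Y$ and $n'+2j$ entries of $X$. Apply Lemma 4, and hence (15), to $n'$ entries of each. Call the other $2j$ entries of $X$ *spare*. We impose three requirements.

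*(a) The ends.* In the upper interval, the first $d$ entries of $Y$ can be matched with those of $X$ so that each exceeds its partner by at least $g$. The $j$ unmatched entries of $Y$ exceed $v+g$. The reversed conditions hold in the lower interval.

Without the margins, the ballot theorem gives probability $1/(d+1)$ at each end. The conditional densities are $O(n/d)$, so a margin fails with probability $O(d^2\cdot gn/d)=O(d^{-2})$. Thus (a) has probability at least $cd^{-2}$.

*(b) The coupled entries.* The conclusions of Lemma 4 hold. The event (13) holds with outer range $[-n,n]\setminus M$. Also $|\xi-\xi_0|\le n^{-1/2}$, where

$$\sqrt{2n'}\,\xi_0+j(e^u+e^v)=2j\,m(1).$$

The length outside the cores is $O(1+\delta L)$, so the argument of Step 3 gives $\mathbb P(\mathcal A)\ge n^{-3/8-C\delta}$. Since $\xi_0=O(j/\sqrt n)$, requirement (b) has probability at least $cn^{-7/8-C\delta}-C/n$. It is independent of (a).

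*(c) The spare entries.* They make $|\tau|\le g$, and at most $j/4$ of them lie within $c_1$ of $t_-$ or $t_+$. Here $c_1>0$ is fixed so that this region has $\mu$-mass below $1/16$.

Given (a) and (b), the spare total rate that equalizes the two allocations is $2j\,m(1)+O(L)$. It suffices to hit this value within $c/d^3$. Replacing $\mu_n$ by $\mu$ changes probabilities and means here by $O(jd/n)$. Since $L=o(\sqrt j)$, the local central limit theorem for a bounded density gives hitting probability at least $c/(d^3\sqrt j)$. The second condition fails with probability at most $e^{-cj}$. So (c) has conditional probability at least $L^{-C}$.

We now check agreement. For $|p|\le L$, all terms other than $\sqrt{2n'}\,W(\Pi e_p)$ are $O(L^Cb(\operatorname{Re}p))$, both for real $p$ and on $M+i[-1,1]$. Thus (13) and the maximum principle give (4).

For $p\ge L$, the upper matched pairs contribute nonnegatively. The unmatched upper entries of $Y$, less the spare entries near that end, contribute at least $\frac34je^{p(v+g)}$. The other spare entries and the lower end entries of $X$ contribute $o(e^{p(v+g)})$ in absolute value.

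It remains to bound the coupled entries. For $L\le p\le n$, (13) and (15) show that they contribute at least $-C(L+j/L)b(p)$. For $p\ge n$, (7) gives

$$\sum_i e^{p(X_i'+\tau-v-g)}\le\sum_i e^{n(X_i'-v)}\le CL.$$

In both ranges $\Delta(p)>0$. Negative $p$ is handled in the same way. Hence $P_n(\mathbb R)\ge n^{-7/8-C\delta}$, and letting $\delta\to0$ in both bounds gives the exponent $7/8$.

**Smaller intervals.** It suffices to treat $p\ge p_0$ for an arbitrary fixed $p_0$. The argument for $p\le p_0$ is its mirror image.

Take $[u,v]=[t_-,t_+]$ and fix $u<t_1<t_2<v$. Define

$$N_\tau(t)=\#\{Y_i>t\}-\#\{X_i+\tau>t\},\qquad k_p(t)=\int_{t_1}^t e^{(p-1)w}\,dw.$$

Since $\int e^tN_\tau\,dt=0$, the quotient in (4) equals $\int k_pe^tN_\tau\,dt$.

Choose a continuous $\psi$ that is negative on $(u,t_1)$, positive on $(t_1,v)$ and zero elsewhere, with $\int e^t\psi\,dt=0$. Fix a small $\eta>0$. By Donsker's theorem and the full support of the Brownian bridge, the event

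$$\big\|N/\sqrt n-\psi-\eta\min(\psi,0)\big\|_\infty<\eta^2$$

has probability bounded below. On this event, $-C\eta\le\sqrt n\,\tau\le-c\eta$.

With probability tending to one, the count $N_\tau-N=\#\{t<X_i\le t-\tau\}$ is then at most $C\eta\sqrt n$ everywhere and at least $c\eta\sqrt n$ on $[u,v+\tau]$. Beyond $v+\tau$, we have $N_\tau\ge0$ directly. Thus $N_\tau\ge0$ on $[t_1,\infty)$ and $\|N_\tau/\sqrt n-\psi\|_\infty\le C\eta$. It follows that

$$n^{-1/2}\int k_pe^tN_\tau\,dt\ \ge\ c\,k_p(t_2)-C\eta\,|k_p(u-1)|.$$

The ratio $|k_p(u-1)|/k_p(t_2)$ is bounded on $p\ge p_0$. For small $\eta$, the right side is therefore positive for all these $p$. ∎

### F. Proof of Corollaries 1 and 2

For exponential rates, $V(t)=e^t-t$. The left tail is a power tail with $a=1$ and critical value $3/2$. The right tail is light with $\kappa=1$. For equal totals, (4) is exactly the comparison of $\alpha$-fair utilities at $\alpha=1-p$, so Corollary 1 follows from Theorem 1.

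For $I=\mathbb R$ we have $K=1$. The first assertion of Corollary 2 follows from Theorem 1 and the Turgut–Klimesh theorem. Dividing (2) by $P_n(\mathbb R)=n^{-o(1)}$ gives the second. ∎
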